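\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Why Does the Largest Reward Win?\\
A Direct Proof of the Optimal Human Dispatching Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI system can score every factor of a decision, while a human expert has
time to check only a few. Tan, Sagan, Lei, and Blanchet showed that, under
squared loss, the best factors to check are those that maximize a contextual
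reward. We give a simpler proof of this theorem, for every context and every
budget. It compares an arbitrary prediction with two targets: the outcome, and
the regression of the outcome on the selected subset. The two squared errors
have the same expected cross term, so one subtraction gives an exact risk
identity, from which both the optimal predictor and the optimal rule are read
off. The argument uses only the defining property of conditional expectation.
The same cancellation gives the bias of the reward estimator and replaces the
delta-method proof of asymptotic normality in the linear model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider an editor who holds an automated assessment of a manuscript on ten
criteria and can ask a referee about three of them. The right questions depend
on how the answers will be used, and the right use of the answers depends on
which questions were asked. A clinician choosing which automated findings to
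send to a specialist faces the same coupled problem.

\citet[Theorem~1]{tan2026} resolve it under squared loss. They assign each
subset of factors a \emph{reward}, the conditional second moment of the
regression of the outcome on the signals that the subset makes available, and
show that an optimal rule queries a subset of largest reward. Their proof has
four steps. It solves the prediction problem for a given rule, rewrites the
resulting risk by the law of total variance, converts a variance into a second
moment, and conditions on the context. The last step also uses, without proof,
that regression on an adaptively chosen subset agrees with regression on a
fixed subset wherever that subset is chosen.

We start instead from the fixed-subset regressions and compute the risk of an
\emph{arbitrary} rule and predictor. The reward appears at once, and nothing
has to be optimized until the last step.

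\paragraph{Our contributions.}
\begin{itemize}\itemsep=2pt
\item We prove the reduction in full (Theorem~\ref{thm:main}). The proof, in
Appendix~\ref{app:proof}, has two displayed equations and no lemmas, and it
includes the justification for adaptive selection.
\item The proof yields a risk identity that needs no well-specification. It
splits the excess risk exactly into a selection error and a prediction error
(Remark~\ref{rem:excess}).
\item We reuse the cancellation for reward estimation. It gives the
second-order bias of the pseudo-outcome (Corollary~\ref{cor:bias}) and the
asymptotic normality of the linear reward (Theorem~\ref{thm:linear}), the
latter without matrix differentiation. Both conclusions are due to
\citet{tan2026}.
\end{itemize}

\paragraph{Related work.}
Three lines of work bear on the argument.
1.~\emph{Information acquisition}. Choosing an experiment by the expected loss
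of the decision that follows it is classical \citep{raiffa1961}. The closest
predecessor of the reduction that we know is \citet[Theorem~2]{covert2023};
see also \citet{gadgil2024}. There the policy sees all features acquired so far
and selects one more. The analysis treats the predictor first and the policy
second, and arrives at an expected conditional variance. For a different
problem, deciding when to show information to a human,
\citet{giacchetta2026} obtain a threshold rule on the value of information.
2.~\emph{Conditional expectation}. Cancelling a cross term is the textbook way
to show that conditional expectation minimizes squared error
\citep[Chapter~9]{williams1991}, and inserting an indicator is the textbook way
to prove its local property \citep[Chapter~6]{kallenberg2002}. Neither device is
ours. Our observation is that performing the two together proves the whole
reduction. Table~\ref{tab:compare} compares the result with the original proof
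and with its natural shortening by the Pythagorean identity.
3.~\emph{Variable importance}. The idea of estimating explained variation
through a difference of losses, so that regression error enters at second
order, appears in \citet{williamson2023} and \citet{verdinelli2024}. We use it
in our treatment of the estimators.

\begin{table}[ht]
\centering
\small
\caption{Intermediate results used on the way to the reward. All three routes
end by conditioning on the context and maximizing pointwise. ``Locality'' is
the agreement between adaptive and fixed-subset regressions.}
\label{tab:compare}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{9.6cm}@{}}
\toprule
\textbf{Route} & \textbf{Intermediate results} \\
\midrule
\citet{tan2026} & best-predictor theorem; risk as expected conditional
variance; law of total variance; removal of the mean; locality \\
\addlinespace
Pythagorean shortening & best-predictor theorem; Pythagorean identity;
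locality \\
\addlinespace
\textbf{This paper} & equality of cross terms \eqref{eq:cross}, proved in one
line \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\label{sec:setting}

We use the model of \citet{tan2026}. A real outcome $Y$ is to be predicted from
evaluations of $J$ factors, which come from two sources:
\begin{itemize}\itemsep=1pt
\item the AI signals $A=(A_1,\dots,A_J)$, all of which are available for free;
\item the human signals $H=(H_1,\dots,H_J)$, each of which is revealed only on
request.
\end{itemize}
The signals are random vectors, and the joint law of $(Y,A,H)$ is arbitrary
subject to $\E[Y^2]<\infty$. This condition is implicit in the original proof,
which treats $\Var(Y)$ as a finite constant, and it cannot simply be dropped
(Remark~\ref{rem:moment}). All functions below are measurable.

Let $\cS=\{S\subseteq[J]:|S|\le n_{\mathrm{sel}}\}$ be the family of subsets
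within budget, and write $H_S=(H_j)_{j\in S}$. Fix a \emph{context} $Z=f(A)$,
where $f$ is any function. A \emph{policy} $\pi$ assigns a subset
$\pi(z)\in\cS$ to each value of the context and reveals
$H_\pi:=H_{\pi(Z)}$. A \emph{prediction for $\pi$} is a real random variable
$G$ that is a function of $(A,H_\pi)$. Given a class of predictors
$\{g_\theta:\theta\in\Theta\}$, the dispatching problem is
\begin{equation}
\label{eq:obj}
\min_{\pi}\;\min_{\theta\in\Theta}\;
\E\bigl[(Y-g_\theta(A,H_\pi))^2\bigr].
\end{equation}
A prediction that is not square-integrable has infinite risk, so it can be
ignored.

\section{Optimal Selection Rules}
\label{sec:rules}

We first state the reduction together with the identity behind it
(Section~\ref{sec:reduction}), and then turn to the linear reward
(Section~\ref{sec:linear}).

\subsection{Reduction to reward maximization by one subtraction}
\label{sec:reduction}

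For $S\in\cS$ and a policy $\pi$, define
\begin{equation}
\label{eq:defs}
m_S:=\E[Y\mid A,H_S],\qquad
R_S(z):=\E[m_S^2\mid Z=z],\qquad
m_\pi:=\sum_{S\in\cS}\mathbf 1\{\pi(Z)=S\}\,m_S .
\end{equation}
Each $m_S$ is square-integrable because $Y$ is. Hence each $R_S(Z)$ is
integrable, and we fix a finite version of each function $R_S$. Note that
$m_\pi$ is defined by picking one of the fixed-subset regressions, with no
conditioning on $H_\pi$. The hypothesis on the predictor class is that of
\citet{tan2026}.

\begin{assumption}[Well-specification]
\label{ass:rich}
Each policy $\pi$ admits a parameter $\theta\in\Theta$ with
$g_\theta(A,H_\pi)=\E[Y\mid A,H_\pi]$ almost surely.
\end{assumption}

\begin{theorem}[Risk identity and reduction to reward maximization]
\label{thm:main}
For every policy $\pi$ and every square-integrable prediction $G$ for $\pi$,
\begin{equation}
\label{eq:identity}
\boxed{\;
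\E\bigl[(Y-G)^2\bigr]
=\E[Y^2]-\E\bigl[R_{\pi(Z)}(Z)\bigr]+\E\bigl[(m_\pi-G)^2\bigr].
\;}
\end{equation}
Under Assumption~\ref{ass:rich}, the following hold.
\begin{enumerate}
\item[(i)] For every $\pi$, the inner minimum in \eqref{eq:obj} equals
$\E[Y^2]-\E[R_{\pi(Z)}(Z)]$. Thus \eqref{eq:obj} is equivalent to
$\max_\pi\E[R_{\pi(Z)}(Z)]$.
\item[(ii)] There is an optimal policy with
$\pi^*(z)\in\argmax_{S\in\cS}R_S(z)$ for every $z$. A policy $\pi$ is optimal
if and only if $\pi(Z)\in\argmax_{S\in\cS}R_S(Z)$ almost surely.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are Theorem~1 of \citet{tan2026}. The qualifier ``almost
surely'' is unavoidable in the characterization, since changing a policy on a
null set does not change its risk.

The reason for \eqref{eq:identity} is that, on the event where $S$ is selected,
$G$ depends only on $(A,H_S)$. On that event $Y$ can be replaced by $m_S$ in
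the expected product with $G$. The squares $(Y-G)^2$ and $(m_\pi-G)^2$
therefore differ in expectation by a quantity free of $G$. The complete proof
is in Appendix~\ref{app:proof}.

\subsection{Linear model: the same cancellation in the sample}
\label{sec:linear}

Fix $S$ and stack $1$, $A$, and $H_S$ into a vector $X$. Let $\Pn$ denote the
average over $n$ i.i.d.\ copies of $(X,Y)$, and set
\begin{align*}
\Sigma&=\E[XX^\top], & b&=\Sigma^{-1}\E[XY], &
R_S^{\mathrm{lin}}&=b^\top\Sigma b,\\
\widehat\Sigma&=\Pn[XX^\top], & \widehat b&=\widehat\Sigma^{-1}\Pn[XY], &
\widehat R_S^{\mathrm{lin}}&=\widehat b^\top\widehat\Sigma\,\widehat b,
\end{align*}
whenever these moments and inverses exist. If $Z$ is constant and $m_S$ is
linear in $X$, then $m_S=b^\top X$ and $R_S^{\mathrm{lin}}$ is the reward in
\eqref{eq:defs}. The normal equations equate cross terms in the sample, just as
conditional expectation does in the population. The result is the exact
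expansion
\begin{equation}
\label{eq:sample}
\widehat R_S^{\mathrm{lin}}
=\Pn\bigl[Y^2-(Y-b^\top X)^2\bigr]
+(\widehat b-b)^\top\widehat\Sigma\,(\widehat b-b).
\end{equation}

\paragraph{Interpretation.}
The first term is the average loss saved by the population coefficients,
relative to predicting zero. The second is the optimism from fitting and
evaluating on the same data, and it is of order $1/n$. Asymptotic normality
thus comes from the scalar central limit theorem applied to the first term
(Appendix~\ref{app:linear}).

\section{Discussion}
\label{sec:discussion}

The reduction rests on one feature of the model: the subset is chosen from
information that every fixed-subset regression already uses. This is what
allows the selection indicator to be absorbed into the prediction. The
cardinality constraint plays no role, so the same proof covers any nonempty
family $\cS$ of subsets. Examples are budgets with unequal factor costs and
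rules that must always query a protected factor.

\paragraph{Limitations.}
(i) The original proof is already elementary, and every route in
Table~\ref{tab:compare} ultimately relies on the same orthogonality. Our gain
is to use it once, in place of several of its consequences.
(ii) For the nonparametric estimator we recover the bias bound only. We do not
revisit the sampling error of the cross-fitted second stage, which belongs to a
separate result \citep[Theorem~2]{tan2026}.

\appendix

\section{Nonparametric Setting: Proof of Theorem~\ref{thm:main} and Bias of
the Pseudo-Outcome}
\label{app:nonparam}

This appendix proves Theorem~\ref{thm:main} and then applies the first line of
the proof to reward estimation. We use the defining property of conditional
expectation: $\E[U\mid T]$ is the almost surely unique integrable function of
$T$ such that $\E[VU]=\E[V\,\E[U\mid T]]$ for all bounded functions $V$ of $T$.
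When $U$ is square-integrable, $V$ may be any square-integrable function of
$T$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Put $I_S=\mathbf 1\{\pi(Z)=S\}$. This is a function of $Z$, hence of $A$. Since
$H_\pi=H_S$ where $I_S=1$, the product $I_SG$ is a function of $(A,H_S)$. By the
definition of $m_S$,
\begin{equation}
\label{eq:cross}
\E[GY]=\sum_{S}\E[I_SG\,Y]=\sum_{S}\E[I_SG\,m_S]=\E[G\,m_\pi].
\end{equation}
All terms involving $G$ therefore cancel when we subtract the two squares:
\[
\E\bigl[(Y-G)^2-(m_\pi-G)^2\bigr]
=\E[Y^2]-\sum_S\E[I_S\,m_S^2]
=\E[Y^2]-\sum_S\E[I_S\,R_S(Z)],
\]
the last step by the definition of $R_S$. This is \eqref{eq:identity}.

(i) The variable $m_\pi$ is a function of $(A,H_\pi)$ and satisfies
\eqref{eq:cross} for all bounded $G$, so by definition it is
$\E[Y\mid A,H_\pi]$. The last term of \eqref{eq:identity} is nonnegative, and
Assumption~\ref{ass:rich} says that some $\theta$ makes it zero.

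(ii) Let $\pi^*(z)$ be the first maximizer of $R_S(z)$ in a fixed ordering of
$\cS$. It is determined by finitely many comparisons, so it is measurable. For
any $\pi$, the gap $R_{\pi^*(Z)}(Z)-R_{\pi(Z)}(Z)$ is nonnegative. By (i),
$\pi^*$ is optimal, and $\pi$ is optimal exactly when the gap has mean zero,
that is, vanishes almost surely. \qed

\begin{remark}[Excess risk]
\label{rem:excess}
Let $L^*=\E[Y^2]-\E[\max_S R_S(Z)]$. With no assumption on the predictor class,
\eqref{eq:identity} can be written as
\[
\E\bigl[(Y-G)^2\bigr]-L^*
=\underbrace{\E\Bigl[\max_S R_S(Z)-R_{\pi(Z)}(Z)\Bigr]}_{\text{selection error}}
+\underbrace{\E\bigl[(m_\pi-G)^2\bigr]}_{\text{prediction error}}.
\]
Both terms are nonnegative. So if Assumption~\ref{ass:rich} holds merely for
the single policy $\pi^*$, the optimal value is still $L^*$, and the optimal
pairs $(\pi,\theta)$ are those for which both terms vanish.
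\end{remark}

\begin{remark}[The second moment]
\label{rem:moment}
Take $J=2$, $n_{\mathrm{sel}}=1$, $Z$ constant, and all measurable predictors.
Let $A_1,H_1,H_2$ be independent, with $H_1,H_2$ uniform on $\{-1,1\}$ and
$\E|A_1|<\infty=\E[A_1^2]$. Set $A_2=0$ and $Y=A_1+H_1$. Querying the first
factor gives minimal risk $0$, and each other choice gives minimal risk $1$.
Yet every reward is infinite. The reduction can therefore fail when
$\E[Y^2]=\infty$.
\end{remark}

\subsection{Bias of the orthogonal pseudo-outcome}
\label{app:bias}

To estimate $R_S$, \citet{tan2026} regress the pseudo-outcome
$\phi(G):=2YG-G^2$ on $Z$, where $G$ is a first-stage estimate of $m_S$. Since
$\phi(G)=Y^2-(Y-G)^2$, its bias is given by a conditional form of
\eqref{eq:identity}.

\begin{corollary}[Second-order bias]
\label{cor:bias}
Fix $S$, and let $G$ be a square-integrable function of $(A,H_S)$. Then
\[
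\E[\phi(G)\mid Z]=R_S(Z)-\E\bigl[(G-m_S)^2\mid Z\bigr]
\quad\text{almost surely},
\]
and hence $\|\E[\phi(G)\mid Z]-R_S(Z)\|_2\le\|G-m_S\|_4^2$.
\end{corollary}

\begin{proof}
Let $V$ be a bounded function of $Z$. Applying \eqref{eq:cross} to the constant
policy $S$ and the prediction $VG$ gives
\[
\E[V\phi(G)]=\E\bigl[V(2m_SG-G^2)\bigr]
=\E\bigl[V\bigl(m_S^2-(G-m_S)^2\bigr)\bigr].
\]
This proves the identity. The bound follows from conditional Jensen's
inequality.
\end{proof}

For a first stage fitted on independent data, the corollary applies
conditionally on those data.

\section{Linear Setting: Exact Expansion and Asymptotic Normality}
\label{app:linear}

This appendix proves \eqref{eq:sample} and deduces the asymptotic normality
theorem of \citet[Appendix~B]{tan2026}. Their statement expresses the limiting
variance through the covariance of all pairwise products of the data, which
presupposes the fourth moments assumed here.

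\begin{theorem}[Asymptotic normality of the linear reward]
\label{thm:linear}
Suppose that $X$ and $Y$ have finite fourth moments and that $\Sigma$ is
invertible. Then
\[
\sqrt n\,\bigl(\widehat R_S^{\mathrm{lin}}-R_S^{\mathrm{lin}}\bigr)
\xrightarrow{d}\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\Var\bigl(Y^2-(Y-b^\top X)^2\bigr).
\]
\end{theorem}

\begin{proof}
By the law of large numbers, $\widehat\Sigma$ is invertible with probability
tending to one, and $\widehat\Sigma^{-1}=O_{\mathbb P}(1)$. On that event
$\Pn[XY]=\widehat\Sigma\,\widehat b$, so
\[
\Pn[\phi(b^\top X)]
=2b^\top\widehat\Sigma\,\widehat b-b^\top\widehat\Sigma\, b
=\widehat R_S^{\mathrm{lin}}
-(\widehat b-b)^\top\widehat\Sigma\,(\widehat b-b).
\]
This is \eqref{eq:sample}. The quadratic term equals
$v^\top\widehat\Sigma^{-1}v$, where
$v=\widehat\Sigma(\widehat b-b)=\Pn[X(Y-b^\top X)]$. The vector $v$ is an
average of i.i.d.\ mean-zero vectors with finite variance, so
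$v=O_{\mathbb P}(n^{-1/2})$ and the quadratic term is $O_{\mathbb P}(n^{-1})$.
Finally, $\phi(b^\top X)$ has mean
$2b^\top\Sigma b-b^\top\Sigma b=R_S^{\mathrm{lin}}$ and variance
$\sigma^2<\infty$. The central limit theorem and Slutsky's lemma complete the
proof.
\end{proof}

\end{document}
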